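# Asymptotic Optimality in Ridge Regression Without a Diverging Risk, with Application to Spline Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In ridge regression with normal errors, Mallows' $C_L$ is known to be asymptotically optimal when the smallest risk, in units of the error variance, tends to infinity. We show that a penalized $C_L$ needs only that the sum of this risk and the stable rank of the information matrix tend to infinity. The proof gives an oracle inequality with no additive remainder. When the sum stays bounded, no estimator is asymptotically optimal uniformly over bounded neighborhoods of the mean. The classical condition is necessary for $C_L$ itself. If the variance is unknown, it suffices to add that the rank of the design or the smallest risk is $o(n)$. This too is necessary for uniform optimality over classes defined by a bound on the risk. For spline smoothing at equispaced points, we obtain a selector that is asymptotically optimal at every fixed function in the Sobolev space, polynomials included.

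*Key words and phrases.* $C_L$, ridge regression, oracle inequality, stable rank, smoothing splines, unknown variance.

## 1. Introduction

Let $y=\mu+e$ be a normal vector in $\mathbb R^n$ with covariance $\sigma^2I$, and let $X$ be a design matrix with $n$ rows and rank $p\ge1$. The mean $\mu$ need not lie in the column space of $X$. The ridge estimate is $\hat\mu(h)=M(h)y$, where $M(h)=X(X'X+hI)^{-1}X'$ and $0\le h\le\infty$, the two endpoints being defined by continuity. Put
$$L(h)=\|\hat\mu(h)-\mu\|^2,\qquad R(h)=EL(h),\qquad R^*=\min_hR(h).$$
All of these may depend on $n$. A selector $\hat h$ is *asymptotically optimal* (a.o.) if, as $n\to\infty$,
$$L(\hat h)\big/\inf_hL(h)\to1\quad\text{in probability},\tag{1.1}$$
with $0/0=1$. It is *uniformly a.o.* over a sequence of parameter sets if (1.1) holds along every sequence drawn from them.

Mallows' (1973) procedure minimizes
$$C_L(h)=\|y-\hat\mu(h)\|^2+2\sigma^2\operatorname{tr}M(h).$$
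Li (1986) proved that it is a.o. under
$$R^*/\sigma^2\to\infty.\tag{A.1}$$
For generalized cross-validation (GCV; Craven and Wahba, 1979), which does not use $\sigma^2$, he added two conditions. His (A.2) asks that the eigenvalues of $X'X$ be widely spread, and his (A.3) that $\inf_hL(h)/n\to0$. He also suggested that (A.1) is indispensable for every selection procedure. We shall see that this is not so, and we shall find the condition that is indispensable.

Let $\lambda_1\ge\dots\ge\lambda_p>0$ be the nonzero eigenvalues of $X'X$, and define
$$s=\sum_{i=1}^p\lambda_i^2/\lambda_1^2,\qquad \nu=s+R^*/\sigma^2 .$$
Thus $s$ is the stable rank of the information matrix. Our condition is
$$\nu\to\infty.\tag{B.1}$$
It is weaker than (A.1). For instance, it holds for every $\mu$ when $p\to\infty$ and $\lambda_1/\lambda_p$ is bounded. For $t\ge0$, let $\hat h_t$ be the smallest minimizer of
$$\|y-\hat\mu(h)\|^2+\sigma^2\big\{2\operatorname{tr}M(h)+t\,(\operatorname{tr}M(h)^2)^{1/2}\big\},\tag{1.2}$$
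so that $\hat h_0$ is the $C_L$ selector. Section 2 proves three results for known $\sigma^2$.

- With $t=s^{1/4}$, $\hat h_t$ is a.o. under (B.1) alone.
- If $\nu$ stays bounded, no estimator is uniformly a.o. over every ball about $\mu$ whose radius is a fixed multiple of $\sigma$.
- $C_L$ itself is a.o. if and only if (A.1) holds, so some modification of it is needed.

When $\sigma^2$ is unknown, we estimate it from the lower half of the spectrum. The resulting selector is a.o. under (B.1) and
$$\min(p,\,R^*/\sigma^2)/n\to0.\tag{B.2}$$
Compared with Li's theorem for GCV, (A.1) and (A.3) are both weakened and (A.2) is dropped. The selector is not GCV, which can fail without (A.2) by Li's example. Theorem 5 shows that (B.2) cannot be relaxed, for any sequence of designs, if optimality is to be uniform over classes of the form $R^*/\sigma^2\le r_n$.

As an application we consider smoothing splines of order $k$ at equispaced points. Li's corollary excludes polynomials of degree less than $k$, and he stated that (1.1) is unattainable for them. We give one selector that is a.o. at every fixed $f\in W_2^k[0,1]$. The convergence is not uniform near polynomials, and no selector can make it so.

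There has been much work on finite-sample versions of Li's theorems. Kneip (1994) bounded the excess loss of $C_L$ over ordered linear smoothers by a term of order $\sigma (R^*)^{1/2}+\sigma^2$. Bellec and Yang (2020) reduced the excess risk to a multiple of $\sigma^2$ by aggregation. Cao and Golubev (2006), Arlot and Bach (2009) and Golubev (2011) treated unknown variance. These bounds yield (1.1), or its analogue for risks, only when $R^*/\sigma^2$ diverges. Patil, Wei, Rinaldo and Tibshirani (2021) and Shinkyu (2026) studied a different property, the uniform consistency of GCV for out-of-sample error under random designs.

The closest precedent for Theorem 1 is the penalized James–Stein rule of Cavalier and Tsybakov (2001), to which (1.2) essentially reduces when the $\lambda_i$ are equal. Penalties proportional to the standard deviation of the risk estimate appear in Cavalier and Golubev (2006). Variance estimates based on the high components appear in Beran and Dümbgen (1998). In variable selection, Shao (1997) showed that heavier penalties restore efficiency at correct models of fixed dimension, and Kabaila (2002) pointed out that efficiency statements of type (1.1) need not be uniform.

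Our method combines the summation-by-parts device of Speckman (1985) and Li (1986) with one further observation. For $h\ge\lambda_1$, the random error of $C_L(h)-C_L(\infty)$ is at most proportional to $\|M(h)\|$, and so it vanishes as $h\to\infty$. This removes the additive remainder. The lower bounds use standard change-of-measure arguments.

## 2. Mallows' $C_L$ and its penalized version

The letters $C,c$ denote positive constants that may change from line to line. They are absolute unless stated otherwise. Our main result is the following.

**THEOREM 1.** *There are constants $C,c$ such that, for every $X,\mu,\sigma$ and every $t>0$ with $\nu\ge Ct^2$,*
$$P\Big\{L(\hat h_t)\le\big(1+Ct\nu^{-1/2}\big)\inf_hL(h)\Big\}\ge1-Ce^{-ct^2}.$$
*If $t=s^{1/4}$, then $\hat h_t$ is a.o. under* (B.1).

After a change of scale and a rotation, we may take $\sigma=1$ and $M(h)$ diagonal. Its entries are $m_i=\lambda_i/(\lambda_i+h)$ for $i\le p$, and we put $m_i=\lambda_i=0$ for $i>p$. Write
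$$a_i=1-m_i,\quad m=m_1,\quad b=\|\mu\|^2,\quad B=\sum a_i^2\mu_i^2,\quad V=\sum m_i^2,$$
the argument $h$ being omitted when it is clear. Then $R=B+V$, $B$ is nondecreasing in $h$, $V$ is nonincreasing, and $L(\infty)=R(\infty)=b$. Let $h^*$ minimize $R$. Since $m\lambda_i/\lambda_1\le m_i\le\lambda_i/h$,
$$sm^2\le V\le s\lambda_1^2/h^2,\qquad R-b\ge V-2mb\ge V-2b(V/s)^{1/2}.\tag{2.1}$$
Expanding the squares gives $C_L(h)=\|e\|^2+R(h)+U(h)$ and $L(h)=R(h)+W(h)$, where
$$\begin{aligned}U&=2\sum a_i^2\mu_ie_i-\sum m_i(1+a_i)(e_i^2-1),\\ W&=-2\sum m_ia_i\mu_ie_i+\sum m_i^2(e_i^2-1).\end{aligned}\tag{2.2}$$

Call a sequence $(c_i)$ *admissible* if it is the termwise product of at most three monotone sequences with values in $[0,2]$. The next lemma is an exponential form of Lemma 2.1 of Li (1986), which is due to Speckman.

**LEMMA 2.1.** *Fix $w\in\mathbb R^n$ and $x\ge1$. With probability at least $1-2e^{-x}$, all admissible sequences satisfy*
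$$\Big|\sum c_iw_ie_i\Big|\le C\|w\|x^{1/2}.$$
*If $0\le w_i\le1$, then with probability at least $1-2e^{-x}$ they all satisfy*
$$\Big|\sum c_iw_i(e_i^2-1)\Big|\le C(\|w\|x^{1/2}+x).$$

PROOF. An admissible sequence has $|c_n|+\sum|c_i-c_{i+1}|\le32$. Summation by parts therefore gives
$$\Big|\sum c_iZ_i\Big|\le32\max_j\Big|\sum_{i\le j}Z_i\Big|$$
for any reals $Z_i$. Apply Doob's inequality to $\exp(\pm\theta\sum_{i\le j}Z_i)$. For $Z_i=w_ie_i$, take $\theta=x^{1/2}/\|w\|$. For $Z_i=w_i(e_i^2-1)$, use the bound $\log E\exp(\theta Z_i)\le2\theta^2w_i^2$, valid for $|\theta|\le1/4$, and take $\theta=\min(1/4,\,x^{1/2}/\|w\|)$. □

**LEMMA 2.2.** *Let $1\le x\le u$. With probability at least $1-Ce^{-x}$,*
$$|U(h)|+|W(h)|\le C(x/u)^{1/2}\max\{R(h),u\}\quad\text{for all }h,\tag{2.3}$$
*and, for all $h\ge\lambda_1$,*
$$|U(h)-U(\infty)|\le Cm\{(xb)^{1/2}+(xs)^{1/2}+x\},\tag{2.4}$$
$$|W(h)|\le Cm(xb)^{1/2}+Cm^2\{(xs)^{1/2}+x\}.\tag{2.5}$$

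PROOF. Fix $j\ge0$. If $H_j=\{h:R(h)\le2^ju\}$ is nonempty, let $h_-$ and $h_+$ be its smallest and largest points. The vectors $(a_i(h_+)\mu_i)$ and $(m_i(h_-))$ have squared norms at most $2^ju$.

For $h\in H_j$, the ratios $a_i(h)/a_i(h_+)$ and $m_i(h)/m_i(h_-)$ lie in $[0,1]$ and are monotone in $i$, with $0/0$ read as $0$ here. So each sum in (2.2) has the form treated in Lemma 2.1, with one of these two vectors as $w$. Apply that lemma with $x+j$ in place of $x$. With probability at least $1-Ce^{-x-j}$,
$$\sup_{H_j}(|U|+|W|)\le C\big[\{2^ju(x+j)\}^{1/2}+x+j\big]\le C2^j(ux)^{1/2}.$$
A union bound over $j$ proves (2.3).

For $h\ge\lambda_1$, write $m_i=mq_ic_i$, where $q_i=\lambda_i/\lambda_1$ and $c_i=(\lambda_1+h)/(\lambda_i+h)$. The sequence $c_i$ is monotone with values in $[1,2]$. Also
$$U(h)-U(\infty)=-\sum m_i(1+a_i)(2\mu_ie_i+e_i^2-1).$$
Lemma 2.1 with $w=(q_i\mu_i)$ and with $w=(q_i)$, whose squared norms are at most $b$ and $s$, gives (2.4) and (2.5). □

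The next lemma covers the case in which (A.1) may fail.

**LEMMA 2.3.** *Suppose that $R^*<s/64$ and $1\le x\le s/4$. Then $h^*\ge\lambda_1$ and $b\le2R^*$. With probability at least $1-Ce^{-x}$,*

(i) *$|W(h)|\le C(x/s)^{1/2}R(h)$ for all $h$;*

(ii) *$|U(h)-U(\infty)|\le C(x/s)^{1/2}R(h)$ for $h<\lambda_1$;*

(iii) *$|U(h)-U(\infty)|\le C_1\{xV(h)\}^{1/2}$ for $h\ge\lambda_1$, where $C_1$ is absolute.*

PROOF. By (2.1), $m(h^*)<1/8$. Hence $h^*\ge\lambda_1$ and $R^*\ge(7/8)^2b$.

Apply Lemma 2.2 with $u=s/4$. For $h<\lambda_1$ we have $R(h)\ge sm^2\ge u\ge b$. So (2.3), used at $h$ and at $\infty$, gives (i) and (ii) on this range.

For $h\ge\lambda_1$, use $m\le(V/s)^{1/2}$ and $b,x\le s$. Then (2.4) gives (iii), and (2.5) gives
$$|W|\le C(x/s)^{1/2}\{(Vb)^{1/2}+V\}.$$
Since $R\ge b/4+V$ on this range, (i) follows. □

With Section 3 in view, we allow a perturbation of the criterion. Let $D$ be a continuous random function on $[0,\infty]$ with $D(\infty)=0$, and let $\hat h$ minimize $C_L+tV^{1/2}+D$.

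**PROPOSITION 2.1.** *Given $C_0\ge1$, there are $\kappa\ge1$ and $C$, depending only on $C_0$, with the following property. Let $x\ge1$, $t\ge0$, $\eta\ge0$ and $\varepsilon=(t+x^{1/2})\nu^{-1/2}$. Suppose that $\varepsilon+\eta\le1/C$, and that either $R^*\ge s/64$ or $t\ge\kappa x^{1/2}$. Then, outside an event of probability at most $Ce^{-x}$, the bounds*
$$-C_0(xV)^{1/2}\le D\le C_0\{(xV)^{1/2}+\eta R\}\quad\text{for all }h\tag{2.6}$$
*imply $L(\hat h)\le\{1+C(\varepsilon+\eta)\}\inf_hL(h)$.*

PROOF. It suffices to show that
$$\sup_h|W(h)|/R(h)\le C\varepsilon,\qquad R(\hat h)\le\{1+C(\varepsilon+\eta)\}R^*,\tag{2.7}$$
where the ratio is read as $0$ if $R(h)=0$.

Suppose first that $R^*\ge s/64$. Then $\nu\le65R^*$, so $x\le R^*$. By (2.3) with $u=R^*$, we have $|U|+|W|\le C\varepsilon R$. Since $V^{1/2}\le R/(R^*)^{1/2}$, we also have $tV^{1/2}+|D|\le C(\varepsilon+\eta)R$. Thus the criterion equals $\|e\|^2+R(h)\{1+O(\varepsilon+\eta)\}$ uniformly in $h$, and (2.7) follows.

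Suppose now that $R^*<s/64$, and take $\kappa=C_0+C_1$. Here $\nu\le2s$, so Lemma 2.3 applies, and its part (i) is the first half of (2.7). The criterion, less its value at $\infty$, is
$$G(h)=R(h)-b+U(h)-U(\infty)+tV(h)^{1/2}+D(h).$$
For $h<\lambda_1$, part (ii) gives
$$G(h)\ge(1-C\varepsilon)s/4-b>0=G(\infty),$$
because $b<s/32$. Hence $\hat h\ge\lambda_1$. For $h\ge\lambda_1$, part (iii) and (2.6) give
$$R-b\le G\le R-b+2tV^{1/2}+C_0\eta R.$$
Since $R^*\le b$, (2.1) shows that $V(h^*)^{1/2}\le2bs^{-1/2}\le4R^*s^{-1/2}$. Therefore
$$R(\hat h)\le b+G(\hat h)\le b+G(h^*)\le R^*(1+8ts^{-1/2}+C_0\eta).$$
This is the second half of (2.7). □

PROOF OF THEOREM 1. Apply the proposition with $D=0$, $\eta=0$ and $x=t^2/\kappa^2$. If this $x$ is less than $1$, the asserted probability bound is trivial for $C\ge e$. This proves the inequality.

Now let $t=s^{1/4}$. By passing to subsequences, we may assume that $s\to\infty$ or that $s$ is bounded. In the first case $t\to\infty$ and $t^2/\nu\to0$, so the inequality gives (1.1). In the second case $R^*\to\infty$, so $R^*\ge s/64$ eventually. The proposition then applies with $x=\min(\nu^{1/2},n)$. □

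We turn to the converse. An estimator below is any function of $y$ with values in $\mathbb R^n$, possibly randomized. It need not be a ridge estimate. We shall use the fact that, for $\sigma=1$ and any event $E$, the Cauchy–Schwarz inequality gives
$$P_\mu(E)\ge P_{\mu'}(E)^2\exp(-\|\mu-\mu'\|^2).\tag{2.8}$$

**THEOREM 2.** *For every $K$ there are $\rho,c>0$, depending only on $K$, with the following property. If $\nu\le K$ at the mean $\mu_0$, then for every estimator $\tilde\mu$ there is a $\mu$ with $\|\mu-\mu_0\|\le\rho\sigma$ such that*
$$P_\mu\Big\{\|\tilde\mu-\mu\|^2>(1+c)\inf_hL(h)\Big\}\ge c.$$

PROOF. Compute all risks at $\mu_0$, and put $h_0=\min(h^*,\lambda_1)$. Then $m(h_0)\ge1/2$. By (2.1) and the monotonicity of $B$, we have $R(h_0)\le R^*+s\le K$.

We choose $h_1>h_0$ and a unit vector $w$ as follows. If $\|M(h_0)\mu_0\|\ge1$, take $h_1$ so that $w=\{M(h_0)-M(h_1)\}\mu_0$ has norm one. Otherwise take $h_1=\infty$, and let $w$ be the first coordinate vector. In both cases $R(h_1)\le(K^{1/2}+1)^2$.

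Under $\mu_0$, the variable $d=\langle w,\hat\mu(h_0)-\hat\mu(h_1)\rangle$ is normal. It has mean $1$ in the first case and standard deviation at least $1/2$ in the second. Hence $P_{\mu_0}(|d|\ge1/2)\ge0.3$. Put $\Delta^2=20(K^{1/2}+1)^2$. By Markov's inequality, the event
$$E=\{|d|\ge1/2,\ \|\hat\mu(h_l)-\mu_0\|\le\Delta\text{ for }l=0,1\}$$
has probability at least $1/5$ under $\mu_0$.

Let $\rho=2\Delta^2+2$ and $\mu_\pm=\mu_0\pm\rho w$, and write $L_\pm$ for the losses at $\mu_\pm$. Of the two fits $\hat\mu(h_0)$ and $\hat\mu(h_1)$, use the one with the larger component along $w$ for $\mu_+$, and the other for $\mu_-$. On $E$ this gives
$$\inf L_++\inf L_-\le2\Delta^2+2\rho^2-2\rho|d|\le2\rho^2-2.$$
But $\|\tilde\mu-\mu_+\|^2+\|\tilde\mu-\mu_-\|^2\ge2\rho^2$ always. So for one choice of sign, with $P_{\mu_0}$-probability at least $1/10$,
$$\|\tilde\mu-\mu_\pm\|^2\ge\inf L_\pm+1\quad\text{and}\quad\inf L_\pm\le(\Delta+\rho)^2.$$
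By (2.8), this event has probability at least $e^{-\rho^2}/100$ under $\mu_\pm$. □

Since $(R^*)^{1/2}$ is a 1-Lipschitz function of $\mu$, and $\nu=s$ at $\mu=0$, Theorems 1 and 2 give the following.

**COROLLARY 1.** *Let $\sigma^2$ be known. There is a selector that is uniformly a.o. over $\{\mu:\|\mu-\mu_n\|\le\rho\sigma\}$ for every fixed $\rho$ if and only if* (B.1) *holds at $\mu_n$. There is one that is uniformly a.o. over $\mathbb R^n$ if and only if $s\to\infty$. In both cases $\hat h_t$ with $t=s^{1/4}$ serves.*

The next result concerns a single sequence of means and involves no uniformity.

**THEOREM 3.** *The $C_L$ selector $\hat h_0$ is a.o. if and only if* (A.1) *holds.*

PROOF. Sufficiency is Theorem 1 of Li (1986). For necessity, pass to a subsequence on which $R^*\le K$, with $K\ge1$, and on which either $s\to\infty$ or $s\le K$.

*The case $s\to\infty$.* By Lemma 2.3, $b\le2K$ eventually. Choose $h'$ with $V(h')=1$. Then $m(h')\to0$, so $R(h')-b\to1$. By Lyapunov's theorem, $U(h')-U(\infty)$ is asymptotically $N(0,8)$. Hence $C_L(h')-C_L(\infty)\le-1$ with probability eventually greater than $0.2$.

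Fix $x$ so that the event of Lemma 2.3 has probability at least $0.9$. On that event, by (2.1) and part (iii), there is a fixed $v>0$ such that, for large $n$, $V(h)\le v$ implies
$$C_L(h)-C_L(\infty)\ge-2b(V/s)^{1/2}-C_1(xV)^{1/2}>-1.$$
So $V(\hat h_0)>v$ with probability at least $0.1$. When this happens, (2.1) gives $R(\hat h_0)\ge b+v/2$ for large $n$, and part (i) gives $L(\hat h_0)\ge b+v/4$. Since $\inf L\le b\le2K$, (1.1) fails.

*The case $s\le K$.* We first note that, for every design and mean,
$$P\{L(\hat h_0)\le C(R^*+1)\}\ge0.9.\tag{2.9}$$
Indeed, in (2.3) take $x$ to be a large constant and $u=\max(R^*,C'x)$, with $C'$ so large that the right side is at most $\max(R,u)/4$. Then $R(\hat h_0)\le2u$ and $L(\hat h_0)\le3u$.

Let $A$ be a large constant depending only on $K$. Suppose that $\|M(h^*)\mu\|\ge A$. Choose $h_1>h^*$ so that $w=\{M(h^*)-M(h_1)\}\mu$ has norm $A$, and put $\mu'=\mu+2w$. Since $|w_i|\le|\mu_i|$, the smallest risk at $\mu'$ is at most $9K$. By (2.9) and Markov's inequality, with $P_{\mu'}$-probability at least $0.8$,
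$$\|\hat\mu(\hat h_0)-\mu'\|\le CK^{1/2},\qquad\|M(h_1)(y-\mu')\|\le(10K)^{1/2}.$$
Moreover,
$$M(h_1)\mu'-\mu=\{2M(h_1)-I\}w-\{I-M(h^*)\}\mu,$$
and this vector has norm at most $A+K^{1/2}$. On the same event, therefore,
$$\|\hat\mu(\hat h_0)-\mu\|\ge2A-CK^{1/2},\qquad\|\hat\mu(h_1)-\mu\|\le A+5K^{1/2}.$$
For large $A$, the first distance exceeds $3/2$ times the second. By (2.8), the $P_\mu$-probability of this event is bounded away from zero.

Suppose instead that $\|M(h^*)\mu\|<A$. Then $\inf L\le b\le A_1^2$, where $A_1=A+K^{1/2}$. Obtain $\mu'$ by adding a large constant $T$ to $\mu_1$. By (2.1), the risk at $\mu'$ of $h=\lambda_1T^{-1/2}$ is at most $(A_1+T^{1/2})^2+KT$. So (2.9) shows that, with $P_{\mu'}$-probability at least $0.9$,
$$\|\hat\mu(\hat h_0)-\mu\|\ge T-O(T^{1/2})\ge2A_1.$$
Again (2.8) bounds the $P_\mu$-probability away from zero. Thus (1.1) fails in either situation. □

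## 3. Unknown variance

Let $n'=\lceil n/2\rceil$. Let $n'\hat\sigma^2$ be the squared length of the projection of $y$ on $n'$ orthonormal eigenvectors of $XX'$ with the smallest eigenvalues, ties being broken in any fixed way. Let $\tilde h_t$ be the smallest minimizer of (1.2) with $\hat\sigma^2$ in place of $\sigma^2$. Put
$$\eta=n^{-1}\min\{p,\ (pR^*/\sigma^2)^{1/2}\}.$$
Since $p\le n$, (B.2) implies $\eta\to0$. In the canonical form of Section 2, the new criterion is $C_L+tV^{1/2}+D$ with
$$D=(\hat\sigma^2-1)(2\operatorname{tr}M+tV^{1/2}).$$

**LEMMA 3.1.** *If $\eta\le1/4$, $t^2\le p$ and $1\le x\le n$, then* (2.6) *holds with an absolute constant $C_0$ and with probability at least $1-Ce^{-x}$.*

PROOF. Let $\beta$ be the sum of $\mu_i^2$ over the last $n'$ coordinates. We claim that $\beta\le4R^*$. If $p\le n/2$, then $m_i=0$ on these coordinates, and the claim is clear. If $p>n/2$, then $\eta\le1/4$ forces $V(h^*)\le R^*\le n/8$. Hence $m_i(h^*)\le1/2$ on these coordinates, and $\beta\le4B(h^*)$.

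By Lemma 2.1, with probability at least $1-Ce^{-x}$,
$$|n'(\hat\sigma^2-1)-\beta|\le C\{(x\beta)^{1/2}+(nx)^{1/2}\}\le\beta+C(nx)^{1/2}.$$
Thus
$$-C(x/n)^{1/2}\le\hat\sigma^2-1\le C(x/n)^{1/2}+CR^*/n.$$
Finally, $0\le2\operatorname{tr}M+tV^{1/2}\le3(pV)^{1/2}$, and
$$n^{-1}R^*(pV)^{1/2}\le n^{-1}R^*\min\{p,(pR)^{1/2}\}\le\eta R.$$
Multiplying these bounds gives (2.6). □

Lemma 3.1 allows us to repeat the proof of Theorem 1 with this $D$, using the same choices of $x$. We obtain the main result of this section.

**THEOREM 4.** *There are constants $C,c$ such that, if $0<t\le p^{1/2}$ and $t\nu^{-1/2}+\eta\le1/C$, then*
$$P\Big\{L(\tilde h_t)\le\big(1+Ct\nu^{-1/2}+C\eta\big)\inf_hL(h)\Big\}\ge1-Ce^{-ct^2}.$$
*If $t=s^{1/4}$, then $\tilde h_t$ is a.o. under* (B.1) *and* (B.2).

For fixed $\sigma$, (A.1) and (A.3) together imply $R^*/n\to0$, by the first half of (2.7). So the hypotheses of Li's theorem for GCV imply ours.

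To show that (B.2) is needed, we use the fact that a small white component of the signal cannot be told from noise.

**LEMMA 3.2.** *Let $0<\gamma\le1$. There is $c>0$, depending only on $\gamma$, such that the following holds whenever $p\ge\gamma n$ and $n$ is large. For every selector $\hat h$ that does not use $\sigma$, there are $\mu$ and $\sigma$ with $\|\mu\|^2\le\gamma n\sigma^2$ and*
$$P\{L(\hat h)\ge\inf_hL(h)+cn\sigma^2\}\ge1/3.$$

PROOF. Put
$$j=\lceil\gamma^2n/256\rceil,\qquad\bar\tau=\gamma n/(4j)\le64/\gamma,\qquad\alpha=\gamma/8.$$
For $0\le\tau\le\bar\tau$ and $a\in\{0,\alpha\}$, let $\sigma^2=1-a$. Draw the $\mu_i$ independently from centered normal laws, with variance $a+\tau$ for $i\le j$ and $a$ for $i>j$. The marginal law of $y$ does not depend on $a$. The expected loss at $h$ is
$$F_a(h,\tau)=an+V(h)-2aT(h)+\tau S(h),\qquad T=\operatorname{tr}M,\quad S=\sum_{i\le j}(1-m_i)^2.$$

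We claim that, for a small $c=c(\gamma)$ and some $\tau$, no $h$ comes within $cn$ of the minimum of both $F_0(\cdot,\tau)$ and $F_\alpha(\cdot,\tau)$.

Suppose otherwise. Fix an integer $N$ and put $\delta=\bar\tau/N$. For $l=0,\dots,N$, let $h_l$ be such a point for $\tau=l\delta$, and put $\varphi_a(l)=\min_hF_a(h,l\delta)$. Evaluating at $h_l$ and at $h_{l+1}$ gives
$$\delta S(h_{l+1})-cn\le\varphi_a(l+1)-\varphi_a(l)\le\delta S(h_l)+cn.$$
Sum over $l$. Since $0\le S\le j$, the two numbers $\varphi_a(N)-\varphi_a(0)$, for $a=0,\alpha$, lie in a common interval of length at most $\delta j+2Ncn$. Also $\varphi_\alpha(l)-\varphi_0(l)$ is within $cn$ of $\alpha n-2\alpha T(h_l)$. As $\delta j\le n/N$, it follows that
$$2\alpha\,|T(h_N)-T(h_0)|\le n/N+(2N+2)cn.\tag{3.1}$$

Now $\varphi_0(0)=0$, so $T(h_0)\le\{nV(h_0)\}^{1/2}\le c^{1/2}n$. To bound $T(h_N)$ from below, take $h$ with $m_j(h)=\gamma/8$, which is possible because $j\le p$. Then $V(h)\le j+\gamma^2n/64$ and $S(h)\le j(1-\gamma/8)$. Hence, for large $n$,
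$$\varphi_0(N)\le\bar\tau j-\gamma^2n/128.$$
On the other hand, $F_0(h_N,\bar\tau)\ge\bar\tau\{j-2T(h_N)\}$. If $c\le\gamma^2/256$, these two bounds give $T(h_N)\ge2^{-15}\gamma^3n$. This contradicts (3.1) when $N$ is chosen large and then $c$ small. The claim is proved.

Fix a $\tau$ given by the claim. The law of $\hat h$ is the same for both values of $a$. So for one of them,
$$F_a(\hat h,\tau)>\min_hF_a(h,\tau)+cn$$
with probability at least $1/2$.

The loss is $L(h)=\sum(a_i^2\mu_i^2-2m_ia_i\mu_ie_i+m_i^2e_i^2)$, and its three coefficient sequences are admissible. Summation by parts and Kolmogorov's inequality give
$$\sup_h|L(h)-F_a(h,\tau)|=O_P(n^{1/2}).$$
Also $\|\mu\|^2\le\gamma n\sigma^2$ with probability tending to one, since $E\|\mu\|^2\le3\gamma n/8$ and $\sigma^2\ge7/8$. Thus, with probability at least $1/2-o(1)$, this bound holds and $L(\hat h)\ge\inf L+cn/2$. Conditioning on $\mu$ completes the proof, with $c/2$ in place of $c$. □

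**THEOREM 5.** *Let $r_n\to\infty$, the value $r_n=\infty$ being allowed. There is a selector that does not use $\sigma$ and is uniformly a.o. over $\{(\mu,\sigma):R^*/\sigma^2\le r_n\}$ if and only if*
$$s\to\infty\quad\text{and}\quad\min(p,r_n)/n\to0.$$

PROOF. Sufficiency follows from Theorem 4. If $s$ is bounded along a subsequence, apply Theorem 2 with $\mu_0=0$. The mean it produces has $R^*\le\rho^2\sigma^2$, so it eventually belongs to the class. If $\min(p,r_n)\ge\gamma n$ along a subsequence, apply Lemma 3.2. There both $R^*$ and $\inf L$ are at most $\|\mu\|^2\le\gamma n\sigma^2$, so the parameter belongs to the class and (1.1) fails. □

We now apply Theorem 4 to spline smoothing. Let $\mu_i=f(i/n)$, where $f\in W_2^k[0,1]$ and $\sigma$ are fixed. The smoothing spline minimizes
$$n^{-1}\sum_i\{y_i-g(i/n)\}^2+h\int_0^1(g^{(k)})^2$$
over $g\in W_2^k[0,1]$. It leaves the $k$ polynomial coordinates unshrunk and is a ridge estimate on the remaining $n-k$. We use the known bounds
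$$ci^{-2k}\le\lambda_i\le Ci^{-2k},\qquad1\le i\le n-k,$$
with constants depending only on $k$ (Utreras, 1983; Speckman, 1985). Compute $\tilde h_t$ from these $n-k$ coordinates, with $t=\log n$.

**COROLLARY 2.** *For spline smoothing at equispaced points, this selector is a.o. for every fixed $f\in W_2^k[0,1]$.*

PROOF. The polynomial coordinates add the same nonnegative amount to every loss, so we may discard them. Take $\sigma=1$, and let the constants depend on $f$ and $k$.

Suppose that $f$ is not a polynomial of degree less than $k$. Then $b\ge cn$ for large $n$, so $B(h)\ge cn\min(h,1)^2$. Also $V(h)\ge\frac14\#\{i:\lambda_i\ge h\}$. Use the first bound for $h\ge n^{-2k/(4k+1)}$ and the second for smaller $h$. This gives $R^*\ge cn^{1/(4k+1)}$.

Since the natural spline interpolant minimizes the roughness,
$$B(h)\le h\sum\mu_i^2/\lambda_i\le nh\int(f^{(k)})^2.$$
Together with $V(h)\le Ch^{-1/(2k)}$, this gives $R^*=O(n^{1/(2k+1)})$. So $t\nu^{-1/2}+\eta\to0$, and Theorem 4 applies.

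Suppose that $f$ is such a polynomial. Then $\mu=0$, $R=V$ and $U(\infty)=0$, and $h=\infty$ minimizes the loss. Take $x=t^{1/2}$. For $h\ge\lambda_1$, (2.4) gives $|U|\le CxV^{1/2}$. For $h<\lambda_1$ we have $V\ge1/4$, and (2.3), with $u$ a large multiple of $x$, gives $V+U\ge-CxV^{1/2}$. By Lemma 3.1, with probability tending to one, the criterion at every finite $h$ exceeds its value at $\infty$ by at least $(t-Cx)V^{1/2}>0$. Hence $P(\tilde h_t=\infty)\to1$. □

In this problem $s$ is bounded, and the proof of Theorem 2 is unchanged if $k$ unshrunk coordinates are added and $K$ is increased by $k$. So no selector is uniformly a.o. over all bounded neighborhoods of a polynomial mean vector. Li's statement about polynomials is therefore correct in the uniform sense, although not pointwise.

We close with an example showing that the factor $1+Ct\nu^{-1/2}$ in Theorem 1 cannot be improved in general at the stated confidence level, apart from the constants. The argument is the second moment method of signal detection (Ingster and Suslina, 2003).

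**EXAMPLE.** Let $\lambda_1=\dots=\lambda_p$ and $\sigma=1$, and let $\mu$ lie in the column space of $X$. Then $p\le\nu\le2p$. Let $x_0\le x\le p$, where $x_0$ is a large absolute constant. We show that for every estimator $\tilde\mu$ there is such a $\mu$ with
$$P_\mu\Big\{\|\tilde\mu-\mu\|^2>\big(1+\{x/(128p)\}^{1/2}\big)\inf_hL(h)\Big\}>e^{-x}.\tag{3.2}$$

If $P_0(\tilde\mu\ne0)>e^{-x}$, take $\mu=0$. Otherwise draw $\mu_1,\dots,\mu_p$ independently from $N(0,a)$, where $a^2=x/(2p)$. The likelihood ratio of the resulting law of $y$ with respect to $P_0$ has second moment $(1-a^2)^{-p/2}\le e^{x/2}$. By the Cauchy–Schwarz inequality, $P(\tilde\mu\ne0)\le e^{-x/4}$ under this law.

If $x_0$ is large, then with probability at least $3/4$,
$$b\ge ap/2\ge24^2,\qquad\sum_{i\le p}e_i^2\le2p,\qquad|\langle\mu,e\rangle|\le3b^{1/2}.$$
On this event, the $h$ with $m=a/8=\{x/(128p)\}^{1/2}$ has
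$$L(h)\le b\{(1-m)^2+6mb^{-1/2}+4m^2/a\}\le(1-m)b,$$
whereas $\tilde\mu=0$ has loss $b$. Thus the event in (3.2) has average probability at least $3/4-e^{-x/4}>e^{-x}$, and (3.2) holds for some $\mu$.
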